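# A depth hierarchy for network flow representable polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth of a network flow representation of a polytope is the largest number of capacitated arcs on a path from the source to a terminal node. We prove that size cannot replace depth, even approximately. For every fixed $d$ and large $n$, some polytope in $\mathbb R^n$ is represented by a network of depth $d+1$ with $O(n)$ arcs, but no network of depth $d$, of any size, approximates it within a factor $n^{\Omega(1/\log(d+1))}$. For fixed $\varepsilon>0$, a polynomial gap with a smaller exponent remains against disjunctions of up to $2^{n^{1-\varepsilon}}$ polytopes of depth $d$. For networks with several variable supplies, the gap is $n^{\Omega(1)}$ uniformly for all $d$ up to a fixed power of $n$. In contrast, every polytope defined by a laminar family is within a factor $1+\log_2 n$ of depth one. Consequently, disjunctions of up to $2^{n^{1-\varepsilon}}$ laminar polytopes miss some polytopes of depth two by a polynomial factor.

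**Keywords** Disjunctive programming · Network flow representation · Polymatroids · Lower bounds

## 1 Introduction

A disjunctive constraint requires a vector to lie in one of the polytopes $P_1,\dots,P_m\subseteq\mathbb R^n_{\ge0}$. Balas (1985) describes the convex hull of their union using $m$ copies of the variables. Embedding formulations (Vielma, 2018) avoid the copies by working with

$$P^{\rm emb}=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon_i\}\Big),$$

where $\epsilon_i$ is the $i$th unit vector. Kis and Horváth (2022) derive the facets of $P^{\rm emb}$ from the cuts of a network when the alternatives can be expressed by flows. Dobrovoczki and Kis (2024) separate these facets in polynomial time for networks built from trees, and they determine which alternatives arise in this way. Call a polytope *laminar* if it has the form

$$\Big\{x\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{j\in L}x_j\le b_L\ \ \forall L\in\mathcal L\Big\},\tag{1}$$

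where $\mathcal L$ is a laminar family and all $b_L>0$.

**Theorem 1** (Dobrovoczki and Kis (2024), Theorem 4) *When no equation is imposed on $\sum_j x_j$, the embedding $P^{\rm emb}$ is representable with one tree per alternative if and only if every $P_i$ is laminar.*

They also define the *depth* of such a representation, which equals the number of arcs on a longest path from the source to a terminal node.

The flow description itself does not require trees. The vectors $x$ with $(x,\lambda)\in P^{\rm emb}$ form the Minkowski sum $\sum_i\lambda_iP_i$. Arbitrary networks for the $P_i$ represent this sum once they are scaled and placed in parallel. How much modeling power is lost, then, by restricting the shape of the network? Can a deep network be replaced by a shallow one, or by trees, if we allow more nodes, more alternatives, and some error?

We obtain the following answers.

1. For trees, depth matters little. Every Minkowski sum of laminar polytopes has an exact representation of depth at most $1+\log_2n$, and is within a factor $1+\log_2 n$ of depth one (Theorem 2).
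2. For general networks, each level is worth a polynomial factor. For fixed $d$ and large $n$, some polytope of depth $d+1$ has no $n^{\delta/\log_2(d+1)}$-approximation of depth $d$, where $\delta>0$ is absolute. For fixed $\alpha\ge2$ and large $n$, an $\alpha$-approximation can require depth $n^{\delta/\log_2\alpha}$ (Theorem 4 and Corollary 2).
3. With several variable supplies, the gap between depths $d$ and $d+1$ is a fixed power of $n$, for all $d$ up to a fixed power of $n$ (Theorem 3 and Corollary 1).
4. For a single source and fixed $d$ and $\varepsilon$, a polynomial gap survives taking the convex hull of up to $2^{n^{1-\varepsilon}}$ alternatives, each laminar or of depth $d$ (Theorem 5).

The lower bounds put no limit on the size or the capacities of the approximating networks. They also hold for all packing formulations, as defined in Sect. 2, with at most $d$ nonzero entries per column. A box approximates any single-source polytope within a factor $n$, so the worst gap between two fixed consecutive depths is $n^{\Theta(1)}$.

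The closest earlier result known to us is the depth hierarchy of Bilmes and Bai (2017) for deep submodular functions, a tree-like class containing the laminar rank functions. It concerns exact representation. The matroids of Balcan and Harvey (2018), together with the sparsification of coverage functions by Badanidiyuru et al. (2012), show that some polymatroids are polynomially far from depth one. That argument rests on description length, so it does not apply to polytopes given by small networks. Other work bounds the size of formulations (Conforti et al., 2020) or of networks (Karpov et al., 2017; Chen and Tan, 2024).

For undirected graphs, trees approximate all cuts within a polylogarithmic factor (Räcke, 2002), and flows can be emulated on short paths (Haeupler et al., 2024). Flow-preserving shortcuts with extra nodes in directed graphs are considered by Bernstein et al. (2025). We know of no earlier unbounded approximation gap between consecutive depths of directed networks of unrestricted size.

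Our constructions borrow several ideas. Forcing unique paths by convexity goes back to Hesse (2003), and random lifts were studied by Amit and Linial (2002). Balcan and Harvey (2018) use low-rank sets that overlap like an expander. The merging of subcubes in Sect. 5 adapts the matching contractors of Assadi et al. (2025).

Section 2 contains definitions and three combinatorial tools, and Sect. 3 treats laminar polytopes. The main argument appears in its simplest form in Sect. 4, for several supply nodes. We extend it to a single source in Sect. 5 and to disjunctions in Sect. 6.

## 2 Background and preliminary results

We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $x(U)=\sum_{j\in U}x_j$. Logarithms have base 2.

A *network* is a finite directed graph with a source $s$, terminal nodes $v_1,\dots,v_n$, and capacities in $(0,\infty]$. Cycles are allowed. An arc of finite capacity is *capacitated*, and every path from $s$ to a terminal must contain one. The network *represents* the polytope $P$ of all $x\ge0$ such that some feasible flow from $s$ delivers $x_j$ units to $v_j$ for every $j$.

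For any polytope $Q\subseteq\mathbb R^n_{\ge 0}$, let $f_Q(U)=\max_{x\in Q}x(U)$ be its *rank function*. For a represented polytope $P$, the max-flow min-cut theorem says that $f_P(U)$ is the least capacity of an arc set meeting all paths from $s$ to the terminals in $U$. Moreover, $P$ is the polymatroid $\{x\ge0\mid x(U)\le f_P(U)\ \forall U\}$ (Megiddo, 1974).

**Definition 1** (Depth) The depth of a network is the largest number of capacitated arcs on a path from $s$ to a terminal. A polytope *has depth $d$* if some network of depth at most $d$ represents it.

Each *coverage function* $U\mapsto\sum_{W:\,W\cap U\ne\emptyset}w_W$, with $w\ge0$, is the rank function of a polytope of depth one. For each $W$ with $w_W>0$, take a source arc of capacity $w_W$ and join its head to the terminals in $W$ by uncapacitated arcs.

**Definition 2** (Approximation) $Q$ is an $\alpha$-approximation of $P$ if $Q\subseteq P\subseteq\alpha Q$.

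In this case $f_Q\le f_P\le\alpha f_Q$. All classes considered here are closed under scaling, so the results apply equally to relaxations of $P$.

**Definition 3** (Packing formulation) A packing formulation of $Q$ is a description

$$Q=\Big\{x\ \Big|\ \exists z\ge0:\ Az\le c,\ \ x_j=\sum_{\pi\in T_j}z_\pi\ \ \forall j\in[n]\Big\}.$$

Here $A\ge0$ has no zero column, $c\ge0$, and $T_1,\dots,T_n$ partition the columns. The formulation is *$d$-sparse* if each column of $A$ has at most $d$ nonzero entries. We then call $Q$ $d$-sparse too.

A polytope of depth $d$ is $d$-sparse: use one column per path and one row per capacitated arc. The same holds for the flows in any network that use only paths with at most $d$ capacitated arcs. Linear programming duality gives

$$f_Q(U)=\min\Big\{c^Ty\ \Big|\ y\ge0,\ \ \sum_eA_{e\pi}y_e\ge1\ \ \forall\pi\in\bigcup_{j\in U}T_j\Big\}.\tag{2}$$

Setting coordinates to zero amounts to deleting columns, which preserves sparsity. Our lower bounds therefore persist when we increase the dimension by adding terminals, each served by a unit arc of its own.

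Both lower bound constructions use the following structure.

**Definition 4** (Route system) Let $D,k\ge2$. Let $B$ be a finite set of *types*, with $D$ partitions $\Pi_1,\dots,\Pi_D$ into classes of size $k$. Choose an integer $M$, and a permutation $\varphi_{\beta,\ell}$ of $[M]$ for each $\beta\in B$ and $\ell\in[D]$. The *routes* are the elements of $\mathcal R=B\times[M]$, and the route $(\beta,i)$ has type $\beta$. The *junctions of layer $\ell$* are the sets

$$\{(\beta,\varphi_{\beta,\ell}(i))\mid\beta\in\Gamma\},\qquad\Gamma\in\Pi_\ell,\ i\in[M].$$

Junctions of different layers are regarded as distinct.

Each route lies in one junction per layer, so there are $D|\mathcal R|/k$ junctions. Distinct routes of the same type never share a junction. For nonnegative weights $\nu$ on the junctions, the *excess* of a route $\rho$ is

$$\operatorname{ex}(\nu,\rho)=\sum_{J\ni\rho}\nu(J)-\max_{J\ni\rho}\nu(J).$$

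**Proposition 1** *Let $\nu_1,\dots,\nu_d$ be nonnegative weight functions, and let $a_1,\dots,a_d\ge0$. If $\sum_ea_e\nu_e(J)\ge1$ for every junction $J\ni\rho$, then $\sum_ea_e\operatorname{ex}(\nu_e,\rho)\ge D-d$.*

**Proposition 2** *For $M=(3kD|B|)^4$, the permutations can be chosen so that*

$$\sum_{\rho\in X}\operatorname{ex}(\nu,\rho)\le2\sum_{J:\,J\cap X\ne\emptyset}\nu(J)\tag{3}$$

*for every $\nu\ge0$ and every set $X$ of routes with pairwise distinct types.*

**Proposition 3** *For integers $k\ge2$ and $h\ge70\log k$, there are sets $E_1,\dots,E_k\subseteq[h]$ such that $|(E_a\triangle E_b)\setminus E_c|\ge h/8$ for all $a\ne b$ and all $c$. In particular, $|E_a\setminus E_b|\ge h/8$ for $a\ne b$.*

These propositions are proved in Appendix A. From now on, every route system is chosen as in Proposition 2.

## 3 The depth of laminar polytopes

**Theorem 2** *Every Minkowski sum of laminar polytopes in $\mathbb R^n$ has depth at most $1+\log n$, and has a $(1+\log n)$-approximation of depth one.*

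**Proof** Rank functions add under Minkowski sums, and networks can be placed in parallel. It therefore suffices to treat one polytope (1). Without changing it, we may assume that $\mathcal L$ contains $[n]$ and all singletons, and that $b_L\le b_{L'}$ whenever $L\subseteq L'$.

For $L\in\mathcal L$, let $P_L\subseteq\mathbb R^L$ be defined by the members of $\mathcal L$ contained in $L$. Let $f$ be its rank function, and put $\gamma=1+\log|L|$. We prove by induction that $P_L$ has depth at most $\gamma$, and that $g\le f\le\gamma g$ for some coverage function $g$. Singletons are immediate.

For $|L|\ge2$, follow a chain from $L$ down to a singleton, always passing to a largest child, as in Sleator and Tarjan (1983). The final singleton and the children leaving the chain partition $L$ into sets $L_i$ of size at most $|L|/2$. Let $b_i$ be the bound of the parent of $L_i$. By monotonicity of the bounds, the constraints of the non-singleton chain members are equivalent to

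$$\sum_{i:\,b_i\le z}x(L_i)\le z\qquad\forall z\ge0.\tag{4}$$

Divide $[0,b_L]$ into intervals at the points $b_i$. For each interval, create a source arc whose capacity is its length. If the interval lies in $[0,b_i]$, join the head of this arc by an uncapacitated arc to the source of the network for $P_{L_i}$. Hall's condition for supplying the amounts $x(L_i)$ is exactly (4). Thus the new network represents $P_L$ and has depth at most $\gamma$. Writing $f_i$ for the rank function of $P_{L_i}$, its minimum cuts give

$$f(U)=\min_{z\ge0}\Big(z+\sum_{i:\,b_i>z}f_i(U)\Big).\tag{5}$$

By induction, there are coverage functions $g_i\le f_i\le(\gamma-1)g_i$. Define

$$\phi_z(U)=\sum_{i:\,b_i>z}\frac{g_i(U)}{b_i},\qquad g(U)=\int_0^\infty\big(1-e^{-\phi_z(U)}\big)\,dz.$$

We use a standard fact: if $\phi$ is a coverage function with weights $w_W$, then so is $1-e^{-\phi}$. To see it, select each $W$ independently with probability $1-e^{-w_W}$. The union of the selected sets meets $U$ with probability $1-e^{-\phi(U)}$. Hence $g$ is a coverage function.

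Fix $U$ and omit it from the notation. For every $z_0\ge0$,

$$g\le z_0+\int_{z_0}^\infty\phi_z\,dz\le z_0+\sum_{i:\,b_i>z_0}f_i,$$

so $g\le f$ by (5). For the other inequality, let $\tau>0$, and let $z_\tau$ be the least $z\ge0$ with $\phi_z\le\tau$. Then

$$\sum_{i:\,b_i>z_\tau}g_i=z_\tau\phi_{z_\tau}+\int_{z_\tau}^\infty\phi_z\,dz\le\int_0^\infty\min(\phi_z,\tau)\,dz.$$

Using $z_\tau$ in (5) yields

$$f\le\int_0^\infty\Big(\mathbf 1[\phi_z>\tau]+(\gamma-1)\min(\phi_z,\tau)\Big)\,dz.$$

Now let $\tau$ be exponentially distributed with mean one. Both $\mathbf 1[\phi_z>\tau]$ and $\min(\phi_z,\tau)$ have expectation $1-e^{-\phi_z}$. Therefore $f\le\gamma g$. □

## 4 Networks with several supply nodes

In this section only, a network has $n$ supply nodes and $n$ demand nodes in place of the source and the terminals. It represents the polytope of pairs $(x^+,x^-)\in\mathbb R^{2n}_{\ge0}$ of supplies and demands realized by a feasible flow. Depth refers to paths from supply nodes to demand nodes.

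In a packing formulation, each column $\pi$ now has an associated pair $(i,j)$, and $z_\pi$ is a summand of both $x_i^+$ and $x_j^-$. Let $f_Q(U)$ be the maximum of $x^-(U)$ over the points of $Q$ for which $x^+$ and $x^-$ vanish outside $U$. An $\alpha$-approximation still satisfies $f_Q\le f_P\le\alpha f_Q$. Formula (2) holds with the columns whose pairs lie in $U\times U$.

**Theorem 3** *There is an absolute constant $C$ with the following property. For all integers $D,k\ge2$, there is an acyclic network of depth $D$ with $n\le(kD)^C$ supply nodes, $n$ demand nodes and at most $(2D+1)n$ arcs, such that every $d$-sparse $\alpha$-approximation of its polytope with $d<D$ satisfies*

$$\alpha\ge\Big(1-\frac dD\Big)\frac k2.$$

**Proof** Put $q=(D+1)^2k^4$ and $w_t(g)=(g,g^2,g^3,g^4,tg)\in\mathbb Z^5$. The types are the pairs $(a,g)\in\mathbb Z_q^5\times[k]$. We call $g$ the *direction*, and define the *positions*

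$$\operatorname{pos}_\ell=a+\sum_{t=1}^{\ell}w_t(g),\qquad \ell\in[D+1].$$

The partition $\Pi_\ell$ groups the types by $\operatorname{pos}_\ell$. Hence each junction contains exactly one route of each direction. The number of routes is $n=(kq^5)^5(3kD)^4\le(kD)^C$.

Represent each junction by a *gate*, that is, an arc of capacity one with its own endpoints. Give each route a supply node and a demand node. Use uncapacitated arcs to connect its supply node, its gates in layers $1,\dots,D$, and its demand node, in this order. Let $P$ be the represented polytope.

**Claim 1** *Consider a path from the supply node of $\rho$ to the demand node of $\rho'$. If $\rho$ and $\rho'$ share a junction, the path uses its gate. If they have the same type, then $\rho=\rho'$.*

*Proof* The path follows routes $\rho=\rho_1,\dots,\rho_{D+1}=\rho'$, where $\rho_t$ and $\rho_{t+1}$ share the junction visited in layer $t$. Let $g_t$ be the direction of $\rho_t$, and put $g=g_1$ and $g'=g_{D+1}$.

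Suppose that $\operatorname{pos}_\ell(\rho)=\operatorname{pos}_\ell(\rho')$ for some $\ell\in[D]$. Computing $\operatorname{pos}_{D+1}(\rho')$ in two ways gives

$$\sum_{t=1}^{D+1}w_t(g_t)=\sum_{t\le\ell}w_t(g)+\sum_{t>\ell}w_t(g')$$

modulo $q$. All coordinates on both sides lie in $[q]$, so equality holds over the integers. The first four coordinates imply

$$\sum_t(g_t-g)^2(g_t-g')^2=0,$$

and thus every $g_t$ is $g$ or $g'$. If $g\ne g'$, the first coordinate shows that $g$ occurs $\ell$ times. The last coordinate then shows that its indices sum to $1+\dots+\ell$. In all cases, $g_t=g$ for $t\le\ell$ and $g_t=g'$ for $t>\ell$.

Two routes with a common junction and the same direction are equal. Hence $\rho_1=\dots=\rho_\ell$, which proves the first assertion. If the types agree, then $g=g'$ and all the $\rho_t$ are equal. □

Let $S_\beta$ be the set of routes of type $\beta$. These routes have disjoint gates, so $f_P(S_\beta)=|S_\beta|$. By Claim 1, $f_P(J)\le1$ for every junction $J$.

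Take a $d$-sparse formulation of an $\alpha$-approximation $Q$. If a column's pair consists of distinct routes of the same type, its variable is zero in every feasible solution. Otherwise, setting the remaining variables to zero would give a point of $P$ contradicting Claim 1. Delete these columns.

For each junction $J$, choose an optimal solution $y^J$ of (2) for $U=J$, and set $\nu_e(J)=y_e^J$. By Proposition 1, the vector

$$y_e^\beta=\frac1{D-d}\max_{\rho\in S_\beta}\operatorname{ex}(\nu_e,\rho)$$

is feasible in (2) for $U=S_\beta$. For a fixed row $e$, apply (3) to one maximizing route of each type. This gives $\sum_\beta y_e^\beta\le\frac2{D-d}\sum_Jy_e^J$. Multiplying by $c_e$ and summing, we obtain

$$\frac n\alpha\le\sum_\beta f_Q(S_\beta)\le\frac2{D-d}\sum_Jf_Q(J)\le\frac2{D-d}\cdot\frac{Dn}k.$$

The bound follows. □

**Corollary 1** *There is an absolute $\delta>0$ such that, for all large $n$ and all $1\le d\le n^\delta$, some network of depth $d+1$ with $n$ supply and $n$ demand nodes represents a polytope with no $d$-sparse $n^\delta$-approximation.*

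**Proof** Take $\delta=1/(5C)$, $D=d+1$ and $k=\lfloor n^{1/(2C)}\rfloor$. For large $n$, we have $(kD)^C\le n$ and $k/(2D)>n^\delta$. Add isolated supply and demand nodes as necessary. □

## 5 Networks with a single source

We return to the model of Sect. 2 and prove the main result.

**Theorem 4** *There is an absolute constant $C\ge1$ with the following property. For all integers $D,k\ge2$, there is an acyclic single-source network of depth $D$, with capacities in $\{1,\infty\}$, with $n\le D^{C\log k}$ terminals and at most $(2D+1)n$ arcs, such that every $d$-sparse $\alpha$-approximation of its polytope with $d<D$ satisfies*

$$\alpha\ge\Big(1-\frac dD\Big)\frac k8.$$

In Sect. 4, a junction had small rank because both ends of a path could be prescribed. Now only the terminal end can be prescribed, and many paths avoid the junction. We therefore take many copies of a route system and merge gates of different copies next to the source. The merging will make the unwanted paths cheap to cut.

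### 5.1 The network

**Routes.** Let $h=\lceil70\log k\rceil$. The directions are $k$ subsets of $[h]$ given by Proposition 3. Put $q=2D^3$, and define

$$\sigma(T)=\sum_{t\in T}(D^2+t),\qquad T\subseteq[D].$$

Since $1+\dots+D<D^2$, we have $0\le\sigma(T)<q$, and $\sigma(T)$ determines both $|T|$ and $\sum_{t\in T}t$. Consequently,

$$\sigma(T)\equiv\sigma([\ell])\pmod q\quad\Longrightarrow\quad T=[\ell]\qquad(0\le\ell\le D).\tag{6}$$

A type is a triple $(a,g,u)$, where $a\in\mathbb Z_q^h$, $g$ is a direction, and $u\in[k]$. Its positions are

$$\operatorname{pos}_\ell=a+\sigma([\ell])\chi_g,$$

where $\chi_g$ is the characteristic vector of $g$. For $\ell<D$, let $\Pi_\ell$ group the types by $(\operatorname{pos}_\ell,u)$. Let $\Pi_D$ group them by $(a,g)$. All classes have size $k$.

In the resulting route system, the routes of a junction $J$ of layer $\ell$ have the same $\operatorname{pos}_\ell$, denoted by $\operatorname{pos}(J)$. If $\ell<D$, they have distinct directions.

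**Copies.** Put

$$p=2kD,\qquad r=\Big\lceil\max\Big\{70\log q,\ \frac{64\log(p|\mathcal R|)}h\Big\}\Big\rceil.$$

By Proposition 3, there are sets $E_x\subseteq[r]$, indexed by $x\in\mathbb Z_q$, with $|E_x\setminus E_{x'}|\ge r/8$ for $x\ne x'$. The copies are indexed by $\Omega=\{0,1\}^{[h]\times[r]}$. For a junction $J$ and a route $\rho$ of type $(a,g,u)$, define the coordinate sets

$$I(J)=\bigcup_{i\in[h]}\{i\}\times E_{\operatorname{pos}(J)_i},\qquad K(\rho)=\bigcup_{i\notin g}\{i\}\times E_{a_i}.$$

The coordinates outside $g$ do not change along the route. Hence

$$K(\rho)\subseteq I(J)\qquad\text{whenever }\rho\in J.\tag{7}$$

**Arcs.** The terminals are the pairs $(\rho,\omega)\in\mathcal R\times\Omega$. Let $J_\ell$ be the junction of $\rho$ in layer $\ell$. The terminal $(\rho,\omega)$ has the gates

$$G_\ell(\rho,\omega)=(J_\ell,\omega)\quad(\ell<D),\qquad G_D(\rho,\omega)=\big(J_D,\ \omega|_{\overline{K(\rho)}}\big),$$

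where the bar denotes the complement in $[h]\times[r]$. Each gate is an arc of capacity one, and equal labels denote the same gate. For every terminal, add uncapacitated arcs forming its *canonical path*

$$s\to G_D(\rho,\omega)\to\dots\to G_1(\rho,\omega)\to(\rho,\omega).$$

The network is acyclic and has depth $D$. It has $n=|\mathcal R||\Omega|$ terminals and at most $(2D+1)n$ arcs. Since $|B|=k^2q^h$, we have $\log(p|\mathcal R|)=O(h\log D)$ and $r=O(\log D)$. Thus $\log n=O(\log k\log D)$. Let $P\subseteq[0,1]^n$ be the represented polytope.

### 5.2 Sets of large and small rank

Partition the terminals into *bundles* by grouping the pairs $(\rho,\omega)$ according to the type of $\rho$ and the restriction $\omega|_{K(\rho)}$.

**Proposition 4** *Every bundle $S$ satisfies $f_P(S)=|S|$.*

**Proof** Distinct routes of the same type share no junction. Two terminals of $S$ with the same route $\rho$ differ outside $K(\rho)$, so their gates are distinct as well. Hence the canonical paths of $S$ have disjoint gates. □

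A *cell* of a junction $J$ is a class of $\Omega$ under agreement on $I(J)$.

**Proposition 5** *If $Z$ is a cell of $J$ and $W\subseteq Z$, then $f_P(J\times W)\le|W|+|Z|/p$.*

**Proof** Let $\ell$ be the layer of $J$. Trace a path to $(\rho,\omega)\in J\times W$ backwards. Its gates are $G_t(\rho_t,\omega)$ for $t\in[D]$, where $\rho_1=\rho$, and $\rho_t$ and $\rho_{t+1}$ share a junction of layer $t$.

**Claim 2** *Either $\rho_\ell=\rho$, or $|K(\rho_D)\setminus I(J)|\ge hr/64$.*

*Proof* Let $g_t$ be the direction of $\rho_t$. If $g_1=\dots=g_\ell$, then $\rho_1=\dots=\rho_\ell$, because the junctions below layer $D$ contain distinct directions.

Otherwise, choose $t\le\ell$ with $g_t\ne g_1$. There are at least $h/8$ indices $i\in(g_t\triangle g_1)\setminus g_D$. Fix one, and put $T=\{t'\in[D]\mid i\in g_{t'}\}$. Let $a$ and $a'$ be the first components of the types of $\rho$ and $\rho_D$. Since $i\notin g_D$,

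$$a'_i=\operatorname{pos}_D(\rho_D)_i=a_i+\sigma(T).$$

If $i\in g_1$, then $\operatorname{pos}(J)_i=a_i+\sigma([\ell])$, and $T\ne[\ell]$ because $t\notin T$. If $i\notin g_1$, then $\operatorname{pos}(J)_i=a_i$, and $T\ne\emptyset$ because $t\in T$. In both cases, (6) gives $a'_i\ne\operatorname{pos}(J)_i$. Each such $i$ therefore contributes at least $r/8$ elements to $K(\rho_D)\setminus I(J)$. □

For $\rho\in J$, the gate $G_\ell(\rho,\omega)$ does not depend on $\rho$. Thus at most $|W|$ gates cut all paths with $\rho_\ell=\rho$.

Each remaining path uses a gate $G_D(\rho',\omega)$ with $\omega\in Z$ and $|K(\rho')\setminus I(J)|\ge hr/64$. The coordinates in $K(\rho')\setminus I(J)$ are free in $Z$ and do not affect this gate. For fixed $\rho'$, there are consequently at most

$$|Z|\,2^{-hr/64}\le\frac{|Z|}{p|\mathcal R|}$$

such gates. Summing over $\rho'$ completes the proof. □

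Let $\theta:\Omega\to[p]$ be a uniformly random map. Split every cell of $J$ according to the value of $\theta$, and let $\mathcal W(J,\theta)$ be the resulting partition of $\Omega$. Define

$$\Phi(Q)=\mathbb E\sum_J\ \sum_{W\in\mathcal W(J,\theta)}f_Q(J\times W).$$

Each cell has at most $p$ parts. By Proposition 5, the inner sum for $P$ is at most $2|\Omega|$, so

$$\Phi(P)\le\frac{2Dn}k.\tag{8}$$

The random splitting will let us treat the copies separately when applying Proposition 2.

### 5.3 An inequality for sparse formulations

**Proposition 6** *If $Q\subseteq\mathbb R^n_{\ge0}$ is $d$-sparse with $d<D$, then*

$$\sum_{S\text{ bundle}}f_Q(S)\le\frac4{D-d}\,\Phi(Q).$$

**Proof** For every terminal set $U$, fix an optimal solution $y^U$ of (2). For a row $e$, a junction $J$ and $\omega\in\Omega$, define the random variable

$$Y_e(J,\omega)=y_e^{J\times W},\qquad\text{where }\omega\in W\in\mathcal W(J,\theta).$$

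Call an event *likely* if its probability is at least $1-1/(2D)$. Put

$$\nu_e^\omega(J)=\min_{\mathcal E\text{ likely}}\mathbb E\big[Y_e(J,\omega)\mathbf 1_{\mathcal E}\big].$$

The minimum exists because the probability space is finite. For each bundle $S$, define the deterministic vector

$$w_e^S=\frac2{D-d}\max_{(\rho,\omega)\in S}\operatorname{ex}(\nu_e^\omega,\rho).\tag{9}$$

*Feasibility.* Let $\pi$ be a column belonging to $(\rho,\omega)\in S$, and let $J\ni\rho$. For every $\theta$, dual feasibility gives

$$\sum_eA_{e\pi}Y_e(J,\omega)\ge1.$$

At most $d$ rows occur in this sum. The events attaining $\nu_e^\omega(J)$ for these rows hold simultaneously with probability at least $1/2$. Taking the expectation over their intersection gives

$$\sum_eA_{e\pi}\nu_e^\omega(J)\ge\tfrac12.$$

Proposition 1, with $a_e=2A_{e\pi}$, now implies $\sum_eA_{e\pi}w_e^S\ge1$. Thus $w^S$ is feasible in (2) for $U=S$.

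*Cost.* Fix a row $e$, and choose in every bundle one terminal attaining the maximum in (9). These choices do not depend on $\theta$. Let $X_\omega$ be the set of routes $\rho$ for which $(\rho,\omega)$ was chosen. Call $(J,\omega)$ *active* if $J\cap X_\omega\ne\emptyset$.

A type and $\omega$ together determine a bundle, so the routes of $X_\omega$ have distinct types. Applying (3) for each $\omega$ gives

$$\sum_Sw_e^S\le\frac4{D-d}\sum_{(J,\omega)\text{ active}}\nu_e^\omega(J).\tag{10}$$

Fix a junction $J$ and one of its cells $Z$. For each $\rho\in J$, the set $\{\rho\}\times Z$ lies in a single bundle by (7). Hence $(J,\omega)$ is active for at most $k$ elements $\omega\in Z$.

For each of them, let $\mathcal E_\omega$ be the event that none of the others has the same $\theta$-value. Its probability is at least $1-k/p=1-1/(2D)$, so it is likely. For a given $\theta$, the elements $\omega$ for which $\mathcal E_\omega$ holds lie in distinct parts of $\mathcal W(J,\theta)$. Therefore

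$$\sum_{\substack{\omega\in Z\\(J,\omega)\text{ active}}}\nu_e^\omega(J)\le\mathbb E\sum_{\substack{\omega\in Z\\(J,\omega)\text{ active}}}Y_e(J,\omega)\mathbf 1_{\mathcal E_\omega}\le\mathbb E\sum_{\substack{W\in\mathcal W(J,\theta)\\W\subseteq Z}}y_e^{J\times W}.$$

Sum this over $J$ and $Z$, and substitute in (10). Multiplying by $c_e$ and summing over the rows gives

$$\sum_Sf_Q(S)\le\sum_Sc^Tw^S\le\frac4{D-d}\,\Phi(Q).\qquad\square$$

**Proof of Theorem 4** Let $Q\subseteq P$ be $d$-sparse. Then $\Phi(Q)\le\Phi(P)$, so Proposition 6 and (8) give

$$\sum_{S\text{ bundle}}f_Q(S)\le\frac{8D}{(D-d)k}\,n.\tag{11}$$

If $P\subseteq\alpha Q$, the left-hand side is at least $n/\alpha$ by Proposition 4. □

**Corollary 2** *There is an absolute $\delta>0$ such that the following hold.*

1. *For fixed $d\ge1$ and all large $n$, some polytope in $\mathbb R^n$, represented by a network of depth $d+1$ with $O(dn)$ arcs, has no $d$-sparse $n^{\delta/\log(d+1)}$-approximation.*
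2. *For fixed $\alpha\ge2$ and all large $n$, some polytope in $\mathbb R^n$, represented by a network with $O(n^2)$ arcs, has no $d$-sparse $\alpha$-approximation with $d\le n^{\delta/\log\alpha}$.*

**Proof** Put $\delta=1/(7C)$. For the first statement, take $D=d+1$ and $k=\lfloor n^{1/(C\log D)}\rfloor$. The bound $k/(8D)$ of Theorem 4 exceeds $n^{\delta/\log D}$ for large $n$.

For the second, take $k=\lceil17\alpha\rceil\le\alpha^6$ and $D=\lfloor n^{1/(C\log k)}\rfloor$. For large $n$ we have $d\le D/2$, so the bound is at least $k/16>\alpha$.

In both cases $D^{C\log k}\le n$, and we add terminals to reach dimension $n$. □

## 6 Disjunctions of shallow polytopes

By integrality of flows, the polytope of Theorem 4 is a down-closed 0/1 polytope. It is therefore the convex hull of at most $2^n$ boxes, each of depth one. We show that nearly exponentially many alternatives can be necessary even for a coarse approximation.

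**Theorem 5** *For every integer $d\ge1$ and every $\varepsilon\in(0,1)$, there is a $\delta>0$ such that the following holds for all large $n$. Some polytope $P\subseteq[0,1]^n$, represented by a single-source network of depth $d+1$ with $O(dn)$ arcs, has no $n^\delta$-approximation of the form*

$$\operatorname{conv}(Q_1\cup\dots\cup Q_m),\qquad m\le2^{n^{1-\varepsilon}},$$

*in which every $Q_i$ is $d$-sparse or is a Minkowski sum of laminar polytopes.*

**Proof** Put $D=d+1$, $\delta=\varepsilon/(8C\log D)$ and $k=\lfloor n^{2\delta}\rfloor$. Let $P_0\subseteq[0,1]^{n_0}$ be the polytope of Theorem 4. Both $n_0$ and $k$ are at most $n^{\varepsilon/4}$.

Let $P$ be the product of $t=\lfloor n/n_0\rfloor$ copies of $P_0$, padded with unit intervals to dimension $n$. Placing the networks in parallel gives the required representation.

Suppose that $P$ has an approximation as in the statement. By Theorem 2, we can replace every laminar sum by a polytope of depth one. We obtain an $\alpha$-approximation with $\alpha=n^\delta(1+\log n)$ in which all $Q_i$ are $d$-sparse.

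In each copy $u\in[t]$, independently choose a bundle $S_u$, giving $S$ probability $|S|/n_0$. Consider the objective

$$F(x)=\sum_{u=1}^t\frac{x(S_u)}{|S_u|}.$$

Its maximum over $P$ is $t$ by Proposition 4. Its maximum over $Q_i$ is at most

$$\sum_{u=1}^t\frac{f_{Q_i}(S_u)}{|S_u|}.\tag{12}$$

The projection of $Q_i$ to one copy is obtained by deleting columns, so it is $d$-sparse, and it is contained in $P_0$. By (11), each summand in (12) has expectation at most $\eta=8D/k$. The summands are independent and lie in $[0,1]$. By the inequality of Hoeffding (1963), the sum reaches $2\eta t$ with probability at most $e^{-2\eta^2t}$.

For large $n$, we have $2\eta^2t>n^{1-\varepsilon}$. A union bound over the alternatives therefore gives a choice of bundles for which $F<2\eta t$ on every $Q_i$, and hence on their convex hull. It follows that

$$n^\delta(1+\log n)=\alpha>\frac1{2\eta}=\frac{\lfloor n^{2\delta}\rfloor}{16D},$$

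which is false for large $n$. □

For $d=1$, the theorem applies to all tree representable disjunctions of Theorem 1, whatever the depth of their trees. A single general network of depth two can thus describe a constraint that they cannot approximate within $n^\delta$ using at most $2^{n^{1-\varepsilon}}$ alternatives.

## 7 Final remarks

The depth of a tree representation affects approximation by at most a logarithmic factor. In general networks, each additional level can improve it by a polynomial factor. Extending facet separation from trees to general networks would therefore cover constraints that moderately sized tree models cannot even approximate.

Our bounds concern depth and packing formulations. They do not apply to arbitrary extended formulations, since the hard polytopes have small arc-flow formulations. The constants have not been optimized, and the instances rely on random choices.

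For a single source, the exponent in Corollary 2 decreases as $1/\log(d+1)$. We do not know whether it can be made independent of $d$, as it is for several supply nodes.

## Appendix A Proofs of statements in Sect. 2

**Proof of Proposition 1** For each $e$, mark a junction of $\rho$ maximizing $\nu_e$. At least $D-d$ junctions of $\rho$ remain unmarked. Each $\operatorname{ex}(\nu_e,\rho)$ is at least the total $\nu_e$-weight of these junctions. Multiply by $a_e$ and sum. □

**Proof of Proposition 2** We have

$$\operatorname{ex}(\nu,\rho)=\int_0^\infty\max\big\{0,\ |\{J\ni\rho\mid\nu(J)>\tau\}|-1\big\}\,d\tau,$$

and the right-hand side of (3) decomposes over the same level sets. It suffices to prove (3) for 0/1 weights.

From a counterexample, remove the routes of excess zero. There remain $a\ge1$ routes of distinct types and $b$ junctions of weight one meeting them. The number $t$ of incidences between them satisfies $t\ge2a$ and $t-a>2b$. Hence

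$$a+b=\frac{a+2b}2+\frac a2\le\frac{3t}4.$$

Choose all permutations independently and uniformly. We count the possible configurations with $t$ incidences and $a+b\le3t/4$.

- The incidences correspond to distinct pairs $(\beta,\ell)$. There are at most $(D|B|)^t$ choices for these pairs.
- Pairs in a common junction have the same layer and belong to the same class of its partition. Naming a representative of its junction for each pair gives at most $k^t$ choices.
- The indices in $[M]$ of the routes and junctions give at most $M^{3t/4}$ choices.

Each configuration prescribes one value of each of $t$ different permutations, so it occurs with probability $M^{-t}$. The probability of any counterexample is therefore at most

$$\sum_{t\ge1}\big(kD|B|M^{-1/4}\big)^t=\sum_{t\ge1}3^{-t}<1.\qquad\square$$

**Proof of Proposition 3** Choose the sets independently and uniformly. For $a\ne b$, an element belongs to $(E_a\triangle E_b)\setminus E_c$ with probability $1/4$, whether or not $c\in\{a,b\}$. By Hoeffding's inequality, this set has fewer than $h/8$ elements with probability at most $e^{-h/32}$. Since $k^3e^{-h/32}<1$, some choice works for all triples. Taking $c=b$ gives the last assertion. □
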